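# A Logarithmic Barrier for Double Spreading Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor and Schwartz approximate directed circular arrangement within $O(\log n\log\log n)$ by rounding a linear program for directed penalized linear arrangement. Their program contains one spreading metric for each scale $k$. We determine how much can be gained by strengthening these metrics one at a time. Suppose that each metric must be a convex combination of the metrics of true arrangements. The resulting relaxation is exact for both directed feedback edge set and directed linear arrangement, yet we prove that its integrality gap for the penalized problem is $\Theta(\log n)$. More generally, if for each $k$ a single distribution over arrangements must serve all scales between $k$ and $\rho k$, the gap is $\Theta(1+\log n/\log 2\rho)$.

The lower bounds hold on weighted planar acyclic graphs of maximum degree six, and they carry over to the bound that Naor and Schwartz use for circular arrangements. They are unconditional statements about these relaxations, not hardness results. The proof rests on a planar composition that nearly doubles the gap while roughly squaring the size.

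## 1 Introduction

We study the limits of spreading metrics for the *directed circular arrangement* (DCA) problem. Here the vertices of a weighted directed graph are placed on $n$ equally spaced points of a circle, and each edge pays its weight times its clockwise length. Liberatore [7], motivated by periodic multicast, gave an $\tilde O(\sqrt n)$-approximation. Naor and Schwartz [9] improved the factor to $O(\log n\log\log n)$ through the *directed penalized linear arrangement* (DPLA) problem. In DPLA the vertices lie on a line, an edge pointing right pays for its length, and an edge pointing left pays a fixed penalty. Directed linear arrangement (DLA) and directed feedback edge set (DFES) are special cases.

The relaxation of [9], the *directed double spreading metric*, extends the framework of Even et al. [3]. Each edge has a right length and a left length, and together they pay for a metric $d_k$ at every scale $k$. For undirected linear arrangement, Charikar et al. [1] and Feige and Lee [4] improved the $O(\log n)$ factor of Rao and Richa [11] to $O(\sqrt{\log n}\log\log n)$ by adding $\ell_2^2$ constraints to the spreading metric. As observed in [9], this improvement extends to undirected circular arrangement. It is therefore natural to ask whether stronger constraints on the metrics $d_k$ can do the same for the directed problem.

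The known lower bounds do not answer this question. The logarithmic gaps of the linear programs for linear arrangement and for feedback sets come from expanders [6, 11, 12]. They disappear once each $d_k$ is constrained strongly enough (Lemma 1). A recent preprint [10] shows that directed feedback vertex set, and hence DFES and DPLA, is NP-hard to approximate within any constant. This still leaves room for a factor such as $\sqrt{\log n}$.

A gap that survives every such strengthening must come from conflicts between scales. The closest constructions we know are for priority Steiner tree and buy-at-bulk network design, by Chuzhoy et al. [2] and by Gholami and Hajiaghayi [5], who also credit an example of Gupta. There a fractional solution pays once for edges that many levels request in finer and finer pieces. We borrow this idea. In our setting, however, the edges that keep the levels apart have a cost of their own, and there are only $\log n$ dyadic scales. A tight bound therefore requires that both the length cost and the penalty cost be shared among the levels, and that an average level enlarge the graph by only a constant factor.

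## 2 Our Results

Let $\tau$ be the value of the program of [9]. We define stronger relaxations with values
$$\tau\le\tau_1\le\tau_2\le\dots\le\tau_n=OPT_{DPLA}.$$
In $\tau_1$, each $d_k$ must lie in the convex hull of its integral values. Thus $\tau_1$ dominates every relaxation obtained by adding valid convex constraints on the individual metrics $d_k$, whether or not these can be handled in polynomial time. In $\tau_\rho$, for each $k$, one distribution over arrangements must serve the whole window of scales from $k$ to $\rho k$. Different windows may use unrelated distributions.

Our main result is that the worst-case integrality gap of $\tau_\rho$ on $n$ vertices is
$$\Theta\Big(1+\frac{\log n}{\log 2\rho}\Big),$$
with constants independent of $\rho$ (Theorems 9 and 10). In particular, no strengthening of the individual metrics has gap $o(\log n)$, although $\tau_1$ is exact for both DFES and DLA. Within this family, a gap of $O(\sqrt{\log n})$ requires windows of ratio $2^{\Omega(\sqrt{\log n})}$. The same loss occurs in the lower bound for DCA on which the algorithm of [9] relies (Theorem 2).

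Our examples are planar and acyclic, have maximum degree six, and use two edge weights. So the original program of [9] has gap $\Omega(\log n)$ on planar graphs. In contrast, on planar graphs the fractional feedback edge set program is exact [8], and the spreading metric for undirected linear arrangement has gap $O(\log\log n)$ [11].

## 3 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ vertices and non-negative edge weights $w$. An *arrangement* is a bijection $f:V\to\{1,\dots,n\}$. In DCA, an edge $(u,v)$ costs $w(u,v)\big((f(v)-f(u))\bmod n\big)$. In DPLA with penalties $p,q\ge0$, it costs $w(u,v)\,q\,(f(v)-f(u))$ if $f(u)<f(v)$, and $w(u,v)\,p$ otherwise. DFES is the case $q=0$. DLA is the case where $G$ is acyclic and $p=\infty$.

The program of [9] minimizes
$$\sum_{(u,v)\in E}w(u,v)\big(q\,d_R(u,v)+p\,d_L(u,v)\big)\tag{1}$$
over non-negative $d_R,d_L,d_2,\dots,d_n$ such that, for all $u,v$ and $k$,
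$$d_k(u,v)\le d_R(u,v),\qquad d_k(v,u)\le k\,d_L(u,v).\tag{2}$$
In addition, each $d_k$ obeys the directed triangle inequality and the spreading constraints $\sum_{v\in A}(d_k(u,v)+d_k(v,u))\ge(k^2-1)/4$, for $u\in A\subseteq V$ with $|A|=k$. The value of $d_k$ that corresponds to an arrangement $f$ is
$$D_k^f(u,v)=\min\{k,(f(v)-f(u))^+\}.$$
It satisfies the triangle and spreading constraints [9, Lemma 2].

**Definition 1.** *For an integer $\rho\ge1$, let $\tau_\rho$ be the minimum of (1) over all $(d_R,d_L)$ with the following property. For every $k\in\{1,\dots,n\}$ there is a distribution $\mu_k$ over arrangements such that, for all $u,v\in V$,*
$$\mathbb E_{f\sim\mu_k}D^f_{\rho k}(u,v)\le d_R(u,v),\qquad \mathbb E_{f\sim\mu_k}D^f_k(v,u)\le k\,d_L(u,v).\tag{3}$$

Since $D^f_j$ is non-decreasing in $j$ and $D_j^f/j$ is non-increasing, (3) says that the metrics $d_j=\mathbb E_{\mu_k}D^f_j$ satisfy (2) for all $k\le j\le\rho k$.

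**Lemma 1.** *We have $\tau\le\tau_1\le\dots\le\tau_n=OPT_{DPLA}$. The first inequality remains true if each $d_k$ in the program of [9] is further restricted to a convex set containing all the $D^f_k$. Moreover, $\tau_1$ equals the optimum for DFES and for DLA.*

*Proof.* The choice $d_k=\mathbb E_{\mu_k}D_k^f$ gives the first inequality and its extension. The conditions (3) become stronger as $\rho$ grows. A single arrangement satisfies them with $d_R(u,v)=D_n^f(u,v)$ and $d_L(u,v)=D_1^f(v,u)$, so $\tau_\rho\le OPT_{DPLA}$.

Under $\mu_1$, an edge $(u,v)$ points left with probability at most $d_L(u,v)$. This proves exactness when $q=0$. When $\rho=n$, its expected rightward length is also at most $d_R(u,v)$, which proves exactness of $\tau_n$. For DLA, $d_L$ vanishes on $E$. Then $\mu_n$ is supported on topological orders, and the expected edge lengths are at most $d_R$. □

We write $|Z|$ for the Lebesgue measure of a set of reals. A *step function* is constant on each part of a finite partition into intervals, where single points count as intervals. Its *excess* on $[x,y]$ is
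$$\operatorname{exc}(\varphi;[x,y])=\operatorname{Var}(\varphi;[x,y])-|\varphi(y)-\varphi(x)|,$$
where $\operatorname{Var}$ is total variation. By the triangle inequality, the excess on an interval is at least the sum of the excesses on non-overlapping subintervals. In particular, it is at least the variation between any two of its points with equal values.

We often round down to a grid $\theta+\eta\mathbb Z$ with a uniformly random shift $\theta$. Two reals at distance $\Delta$ are then separated with probability $\min\{1,\Delta/\eta\}$, and their expected distance after rounding is $\Delta$. All implied constants are absolute.

## 4 A Lower Bound for Directed Circular Arrangement

The algorithm of [9] removes a balanced separator and solves DPLA on each remaining component $G_i=(V_i,E_i)$, with $q=1$ and $p_i=n-|V_i|$. Its analysis uses two lower bounds on the optimum. One is $n/3$ times the minimum weight of an edge set whose removal leaves components of at most $n/3$ vertices. The other is $\sum_i\tau(G_i)$. We show that both can be small, even with $\tau_\rho$ in place of $\tau$.

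**Theorem 2.** *For all $n\ge6$ and $\rho\ge1$ there is a positively weighted planar acyclic graph $G$ on $n$ vertices, of maximum degree at most six, whose components $G_i$ have at most $n/3$ vertices each and satisfy*
$$\frac{OPT_{DCA}(G)}{\sum_i\tau_\rho(G_i)}=\Omega\Big(1+\frac{\log n}{\log2\rho}\Big),$$
*where $q=1$ and $p_i=n-|V_i|$.*

*Proof.* Take the graph of Theorem 9. It has one non-trivial component $G_1$, and we use the weights for $p=n-|V_1|$. Open any circular arrangement at a uniformly random gap. An edge of clockwise length $\Delta$ points left with probability $\Delta/n$, and otherwise keeps its length. Since $p\le n$, its expected DPLA cost is at most twice its circular cost. Deleting the isolated vertices does not increase this cost. Hence $OPT_{DCA}(G)\ge\frac12OPT_{DPLA}(G_1)$, and Theorem 9 applies. □

## 5 A Lower Bound for Directed Penalized Linear Arrangement

Fix $\rho$. Our instance is built from a long path with non-crossing chords on each side. Path edges will pay their length, and chords will pay their length truncated at some value $\beta$. We first work with a continuous version of this object, and pass to a directed graph in Section 5.3.

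### 5.1 Ribbons

A *ribbon* $R$ of length $N$ is the interval $[0,N]$, divided into $N$ unit *cells*, together with two non-crossing partial matchings of the cells. These are $M^+$ on the upper side and $M^-$ on the lower side. If cells $i$ and $j$ are matched, the points $i-1+y$ and $j-y$, for $0\le y\le1$, are *glued* on that side.

Two unions of consecutive cells of equal length are *glued by reflection* if their cells are matched in reverse order. For an integer $K$, the ribbon $R^K$ is $R$ stretched by the factor $K$, so that matched cells become intervals glued by reflection.

The first definition models integral solutions. The set $Z$ is exempt from the constraints, at a price.

**Definition 2.** *A* layout *of $R$ consists of a step function $\varphi:[0,N]\to\mathbb R$ and a finite union of intervals $Z\subseteq[0,N]$ such that:*

- *(L1) $\varphi(x)=\varphi(y)$ whenever $x,y\notin Z$ are glued;*
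- *(L2) $|\{x\notin Z:\varphi(x)\in J\}|\le|J|+1$ for every interval $J$.*

*The ribbon is $(\beta,h)$-stiff if every layout satisfies $\operatorname{exc}(\varphi;[0,N])+\beta|Z|\ge hN$.*

Finitely many points can be added to $Z$ for free, so we ignore endpoints when checking (L1). The second definition models fractional solutions.

**Definition 3.** *The ribbon is $(\ell,\delta)$-divisible if for every real $S>0$ there is a random pair of labelings $\chi^+,\chi^-$ of $[0,N]$, with values in a fixed finite set of integers, such that for each side $\sigma\in\{+,-\}$:*

- *(D1) $\chi^\sigma(x)=\chi^\sigma(y)$ whenever $x,y$ are glued on side $\sigma$;*
- *(D2) $\mathbb E\min\{\rho,|\chi^\sigma(x)-\chi^\sigma(y)|\}\le|x-y|/S$ for all $x,y$;*
- *(D3) $\Pr[\chi^+(x)\ne\chi^-(x)]\le\delta$ for all $x$;*
- *(D4) every level set of $\chi^\sigma$ can be covered by at most $\ell$ intervals of length $S$.*

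Stretching preserves divisibility. By the triangle inequality, (D2) may be checked separately on consecutive closed intervals.

**Lemma 3.** *There is a ribbon $R_0$ of length $200\rho$ that is $(2\rho,0)$-divisible and $(2\rho^2,\rho/2)$-stiff.*

*Proof.* Take $2\rho$ consecutive intervals of length 100. Glue the $j$th to the next by reflection, on the upper side for odd $j$ and on the lower side for even $j$. Let $z:[0,200\rho]\to[0,100]$ be the zigzag map that identifies glued points. The labeling $\lfloor(z(x)+\theta)/S\rfloor$ on both sides, with $\theta$ uniform in $[0,S)$, proves divisibility.

For stiffness, we show that every layout costs at least $100\rho^2$. This is clear if $|Z|\ge50$. Otherwise, the fibres of $z$ that avoid $Z$ have total measure more than $100\rho$, and $\varphi$ is constant on each. By (L2), two of them have values differing by at least $100\rho-1\ge50\rho$. Each of the $\rho$ pairs of intervals glued on the upper side visits one of these fibres, then the other, and then the first again. Each pair therefore has excess at least $100\rho$. □

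### 5.2 Doubling a Ribbon

#### 5.2.1 The Construction

We place $t$ lanes side by side and make them simulate $R$ twice, once as many small copies and once as a single large copy. A layout has to pay for both. At any one scale, a labeling has to deal with only one of them.

The input is a ribbon $R$ of length $N$ and positive integers $t,b,m$, where $N\ge t\ge100$. Put
$$Q=\lceil N/t\rceil,\quad\Lambda=N+Q,\quad U=b\Lambda,\quad K=mU,\quad L=KN.$$
Then $\Lambda/N\le1+2/t$ and $\Lambda/Q\le t+1$.

A *pad* is an interval with no matched cells. A *slot* is a copy of $R$ followed by a pad of length $Q$. A *run* consists of $b$ slots and has length $U$. Let $H$ be the ribbon formed by $mN$ runs. It has length $L$, as does $R^K$. Two runs are *upper partners* if the corresponding intervals of $R^K$ are glued on the upper side, and *lower partners* are defined likewise.

**DOUBLE**$(R,t,b,m)$

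1. The *core lanes* $1,\dots,t$ are copies of $[0,L]$, divided into slots and runs like $H$, but without its gluings.
2. The *margins* are lanes $0$ and $t+1$. Each is obtained from a core lane by stretching every pad to length $\Lambda$ and then appending three intervals to every run: a pad of length $U$, a *port* of length $2U$, and a pad of length $U$.
3. Draw lanes $0,\dots,t+1$ from top to bottom. A point $x$ in a copy of $R$ in $H$ has one image in each lane, and these images form *column* $x$. In every column, glue the bottom of each lane to the top of the next.
4. On the top of lane $0$, give every copy the matching $M^+$, and glue the ports of upper partners by reflection. On the bottom of lane $t+1$, do the same with $M^-$ and lower partners.
5. Rotate the odd-numbered lanes by $180^\circ$. Concatenate a *closing lane* of length $L$, lanes $0,\dots,t+1$, and a second closing lane of length $L$. Put a pad of length $\lceil L/t\rceil$, called a *joint*, between consecutive lanes.
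6. Glue the two closing lanes by reflection on the upper side. Output the result $R'$.

The output is a ribbon. After the rotations, the gluings between lanes $j$ and $j+1$ form a nested family, on the lower side for even $j$ and on the upper side for odd $j$. The gluings of Step 4 do not cross, because the ports follow the pattern of $R$ and no port lies inside a copy. On each side these families occupy disjoint stretches, and the family of Step 6 encloses them all.

A run has length at most $6U$ in a margin. Hence the length $N'$ of $R'$ satisfies
$$tL\le N'\le(t+18)L.\tag{4}$$

#### 5.2.2 Stiffness

**Lemma 4.** *If $R$ is $(\beta,h)$-stiff, $0\le h\le\beta/t$ and $m\ge12t^2\beta$, then $R'$ is $\big(t^2\beta,\ 2th(1-22/t)\big)$-stiff.*

*Proof.* Let $(\varphi,Z)$ be a layout of $R'$, and put $X=\operatorname{exc}(\varphi;[0,N'])+t^2\beta|Z|$. If $|Z|\ge L$, then $X\ge t^3hL\ge2thN'$. So assume $|Z|<L$.

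For a run $r$, let $B_r$ be the union of its $t+2$ parts in the core lanes and margins. Let $\omega_r$ be the sum of the variations of $\varphi$ on these parts, and let $\omega=\sum_r\omega_r$. Some glued pair in the closing lanes avoids $Z$, so
$$X\ge\omega+t^2\beta|Z|.\tag{5}$$

Call $r$ *dead* if $|Z\cap B_r|\ge bN$, and *live* otherwise. Let $\nu$ be the number of dead runs. Let $z_{\rm live}$ and $z_{\rm dead}$ be the measures of $Z$ in the live and dead runs. A column is *intact* if it avoids $Z$, in which case $\varphi$ is constant on it.

Let $\varphi_j:[0,L]\to\mathbb R$ be $\varphi$ on core lane $j$, read in the coordinates of $H$. Let $F_j$ equal $\varphi_j(y)$ on each run $[y,y+U)$, with $F_j(L)=\varphi_j(L)$. Define
$$A_1=\sum_{j=1}^t\ \sum_{\text{copies }c}\operatorname{exc}(\varphi_j;c),\qquad A_2=\sum_{j=1}^t\operatorname{Var}(F_j).$$
The variation of $\varphi_j$ equals $\operatorname{Var}(F_j)$ plus its excesses on the runs. Therefore $\omega\ge A_1+A_2$.

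*The small copies.* Fix a copy $c$, and let $Z_c$ be the set of its columns that are not intact. For each core lane $j$, the pair $(\varphi_j/t,Z_c)$ is a layout of $R$. Condition (L1) follows from the gluings in the margins. For (L2), each intact column has $t$ core points with the same value, so
$$t\,|\{x\in c\setminus Z_c:\varphi_j(x)/t\in J\}|\le t|J|+1.$$
Thus $\operatorname{exc}(\varphi_j;c)+t\beta|Z_c|\ge thN$. Summing over $j$ and over the copies in live runs gives
$$A_1+t^2\beta z_{\rm live}\ge t^2h\,bN\,(mN-\nu)=t^2h\Big(\frac N\Lambda L-bN\nu\Big).\tag{6}$$

*The large copy.* A live run $r$ has an intact column, so any two values of $\varphi$ on $B_r$ differ by at most $\omega_r$. If $r,r'$ are live partners, then $Z$ covers less than half of each of their two glued ports, and some glued pair avoids $Z$. Hence the values of $F_j$ on $r$ and $r'$ differ by at most $\omega_r+\omega_{r'}$.

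Fix $j$, and round $F_j$ down to a random grid of mesh $\eta=tK/4$, obtaining $G_j$. Let $Y_j$ be the union of the following runs:

- the dead runs;
- the runs with $\omega_r>\eta$;
- one run from each pair of live partners on which $G_j$ differs.

A run has at most two partners, so the expected number of runs in $Y_j$ is at most $\nu+3\omega/\eta$.

We claim that $x\mapsto G_j(Kx)/(tK)$, with the exempt set $Y_j/K$, is a layout of $R$. Condition (L1) holds by construction. For (L2), suppose that $G_j/(tK)$ lies in an interval $J$ on $g$ runs outside $Y_j$. On their sets $B_r$, all values of $\varphi$ lie in one interval of length $tK|J|+3\eta$. Each of these runs has $|B_r\setminus Z|\ge tU$. Condition (L2) for $\varphi$ gives
$$gtU\le tK|J|+3\eta+1\le tK(|J|+1).$$
So $gU/K\le|J|+1$, as required.

Apply the stiffness of $R$ to this layout, bounding excess by variation. Take expectations, multiply by $tK$, and sum over $j$. This gives $A_2+t^2\beta U(\nu+3\omega/\eta)\ge t^2hL$. Since $3t^2\beta U/\eta=12t\beta/m\le1/t$,
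$$A_2+t^2\beta U\nu+\omega/t\ge t^2hL.\tag{7}$$

*Adding the two bounds.* The dead runs pay for both terms that involve $\nu$:
$$(\beta U+hbN)\nu=bN\nu\,(\beta\Lambda/N+h)\le(1+3/t)\,\beta z_{\rm dead}.$$
Hence (5), (6) and (7) give
$$(1+3/t)X\ge t^2hL\,(1+N/\Lambda)\ge2t^2hL\,(1-1/t).$$
By (4), $X\ge2th(1-4/t)(1-18/t)N'\ge 2th(1-22/t)N'$. □

#### 5.2.3 Divisibility

**Lemma 5.** *There is an absolute constant $C\ge4$ with the following property. Suppose that $R$ is $(\ell,\delta)$-divisible, where $\ell\ge\rho t^2$, $0<\delta\le1$ and $b\ge\rho t/\delta$. Then $R'$ is both $\big((t+C)\ell,\ \delta/t\big)$-divisible and $(C\ell,1)$-divisible.*

*Proof.* Fix $S$. If $\rho S>\lceil L/t\rceil$, then $N'/S\le\rho t(t+18)=O(\ell)$, and a constant labeling proves both claims. Assume from now on that the joints have length at least $\rho S$.

We use three rules. In them, "interval" in a count means an interval of length $S$, and each $\theta$ is an independent uniform point of $[0,\rho S)$.

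*Pad rule.* Suppose that a pad has length at least $\rho S$ and its endpoints are already labeled. Split it into pieces according to $\lfloor(x+\theta)/(\rho S)\rfloor$. The first and last pieces inherit the labels of their endpoints. Each other piece receives a fresh label, the same on both sides. Then (D2) holds on the pad, and (D3) is inherited from the endpoints. Each end of the pad adds at most $\rho$ intervals to one level set on each side.

*Port rule.* On a port, or on two glued ports, give a point at distance $y$ from the midpoint the label $\lfloor(y+\theta)/(\rho S)\rfloor$ on both sides, translated into a fresh range. This respects the gluing and (D2). Each level set needs at most $4\rho$ intervals.

*Core rule.* Given labelings $\chi^\pm$ of $[0,L]$, choose a core lane $\kappa$ uniformly and independently. Use $\chi^+$ on the top of lane $\kappa$ and on both sides of the core lanes above it. Use $\chi^-$ on its bottom and on both sides of the core lanes below it. This respects the gluings between core lanes, and divides the probability in (D3) by $t$.

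We now label lanes $0,\dots,t+1$. We will ensure (D1), (D2), and (D3) with $\delta/t$. Every level set will need at most $\ell+2\rho$ intervals on a side of a core lane, and $O(\ell)$ on a side of a margin. We describe margin $0$. The other margin is symmetric, with $\chi^-$ in place of $\chi^+$.

*Case 1: $\rho S\le U$.* First label $H$.

- If $\rho S\le Q$, label the copies of $R$ by hypothesis, using disjoint ranges. Give the right end of $H$ a fresh label, and apply the pad rule.
- If $\rho S>Q$, let $z(x)$ be the total length of pad to the left of $x$, and use $\lfloor(z(x)+\theta)/(\rho S)\rfloor$ on both sides. This is constant on every copy. A level set is connected and meets at most $\rho S/Q+2\le3\rho S/Q$ slots. So its length is at most $3(t+1)\rho S$, and $3(t+1)\rho\le\ell$.

Either way we have labelings $\chi^\pm$ of $H$ with parameters $(\ell+2\rho,\delta)$. Apply the core rule to them. On the slots of margin $0$, use $\chi^+$ on both sides, stretched along with the pads. On the appended intervals, use the port rule and then the pad rule. Conditions (D1)–(D3) hold, and it remains to count intervals in the margin.

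If $\rho S\le Q$, a label of $H$ occurs in at most one copy and on at most two pieces of pads, each of which is stretched to length at most $(t+1)\rho S$. It occurs at no more than one end of a run. It therefore needs $\ell+O(t\rho)$ intervals.

If $\rho S>Q$, the slots that a label meets have total stretched length at most $6(t+1)\rho S$. There are at most $3U/Q\le3(t+1)b$ of these slots, so the label occurs at $O(t)$ ends of runs. Each such end costs $O(\rho)$ further intervals. The total is $O(t\rho)=O(\ell)$.

*Case 2: $\rho S>U$.* Here $S>b\Lambda/\rho\ge t\Lambda/\delta$. Let $\chi^\pm$ be labelings of $R^K$ at scale $S$, and apply the core rule. Label the bottom of margin $0$ by $\chi^+\circ\Phi$ and its top by $\chi^+\circ\Psi$, where the maps $\Phi,\Psi$ from the margin to $[0,L]$ are as follows.

- Over a slot $[y,y+\Lambda]$, the map $\Phi$ undoes the stretching of the pad. The map $\Psi$ equals $y$ on the copy, and sends the stretched pad isometrically onto $[y,y+\Lambda]$.
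- On the intervals appended to a run $[y,y+U]$, the two maps agree. They go from $y+U$ to $y$ along the first pad, and return to $y+U$ with slope $1/2$ along the port. Along the last pad they go to $y+U/2$ and back at unit speed.

Both maps are 1-Lipschitz, which gives (D2). They differ by at most $\Lambda$, so the two labels of a point differ with probability at most $\Lambda/S\le\delta/t$. For (D1), note that $\Phi$ sends the point of column $x$ to $x$, that $\Psi$ is constant on every copy, and that $\Psi$ sends glued points of ports to points glued in $R^K$.

For (D4), it suffices to cover the preimage of an interval $J$ of length $S$, under either map, by $O(1)$ intervals. The runs contained in $J$ occupy a connected part of the margin of length at most $6S$. At most two other runs meet $J$. Each of them splits into five parts on which the map is monotone: the slots, the first pad, the port, and the two halves of the last pad. In each part the preimage is connected and has length at most $2(S+2\Lambda)\le6S$.

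*Completing the labelings.* Apply the port rule to the closing lanes and the pad rule to the joints. Each side of $R'$ contains one side of every lane. Hence a level set needs at most
$$t(\ell+2\rho)+O(\ell)+2(t+3)\rho\le(t+C)\ell$$
intervals. This proves the first claim.

For the second claim, (D3) is vacuous. Group the bottom of lane $j$ with the top of lane $j+1$, for $0\le j\le t$, and let the outer side of each margin be a group by itself. Before labeling the closing lanes and joints, translate the labels so that different groups use disjoint ranges. This preserves (D1) and (D2). A label now occurs on at most two sides of lanes, so it needs $O(\ell)$ intervals. □

#### 5.2.4 Iterating the Construction

One application of DOUBLE multiplies $\ell$ and $\beta\delta$ by about $t$, and multiplies $h$ by about $2t$. We let $t$ grow geometrically, so that the relative errors are summable. Put $t_i=100\cdot2^i$ and $T_i=\prod_{j<i}t_j$.

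**Lemma 6.** *Let $I\ge0$, $W=\rho T_I$ and $\beta=100W^2$. There is a ribbon $R_I$ of length $N_I$ such that:*

1. *$\log(\beta N_I)=O(2^I\log2\rho)$;*
2. *$R_I$ is $(\beta,\ 2^IW/4)$-stiff;*
3. *$R_I$ is $(O(W),\ 1/W)$-divisible;*
4. *$R_I$ is $\big(O(C^aW/T_a),\ \rho T_a/W\big)$-divisible for every $0\le a\le I$.*

*Proof.* Start with the ribbon of Lemma 3. Put $\beta_i=100\rho^2T_i^2$ and
$$R_{i+1}=\mathrm{DOUBLE}\big(R_i,\ t_i,\ \rho^2T_{i+1},\ 12t_i^2\beta_i\big).$$
By (4), $N_i\ge t_i$ throughout, and
$$\log N_{i+1}\le2\log N_i+O\big((i+1)^2+\log\rho\big).$$
Dividing by $2^{i+1}$ and summing gives $\log N_I=O(2^I\log 2\rho)$. Since $\log\beta=O((I+1)^2+\log\rho)$, Part 1 follows.

Let $h_0=\rho/2$ and $h_{i+1}=2t_ih_i(1-22/t_i)$. Since $\sum_i22/t_i<1/2$, we have $2^i\rho T_i/4\le h_i\le2^i\rho T_i/2$. As $T_i\ge4^i$, also $h_i\le\beta_i/t_i$. By Lemma 4, each $R_i$ is $(\beta_i,h_i)$-stiff, which gives Part 2.

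For Part 3, regard $R_0$ as $(\rho t_0^2,1/\rho)$-divisible, and use the first conclusion of Lemma 5 at every step. For Part 4, regard it as $(\rho t_0^2,1)$-divisible, and use the second conclusion in the first $a$ steps and the first conclusion afterwards. The hypotheses of Lemma 5 hold at step $i$, because $\ell$ grows by a factor of at least 4 per step and $\delta\ge1/(\rho T_i)$. The stated bounds follow since $\prod_i(1+C/t_i)=O(1)$. □

### 5.3 The Gap Instance

Fix $I$, and put $h=2^IW/4$. Stretch $R_I$ by the factor $2\beta$, and call its $s=2\beta N_I$ cells *sites*. Join consecutive sites by *path edges* and matched sites by *chords*. The resulting multigraph is planar and has at most $s$ chords. For a function $g$ on the sites and an edge $e=\{u,v\}$, write $\Delta_g(e)=|g(u)-g(v)|$.

**Lemma 7.** *Every injection $g$ from the sites to $\mathbb Z$ satisfies*
$$\sum_{\text{path edges }e}\Delta_g(e)+\sum_{\text{chords }e}\min\{\beta,\Delta_g(e)\}\ge hs.$$

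*Proof.* Round $g$ down to a random grid of mesh $\beta$, and view the result as a step function on $[0,s]$. Exempt one cell of each chord whose ends receive different values. Shrink the domain and the range by the factor $2\beta$.

This is a layout of $R_I$. Indeed, (L1) is clear, and at most $2\beta|J|+\beta+1\le2\beta(|J|+1)$ sites end up with a value in an interval $J$. The expectation of its variation plus $\beta$ times its exempt measure is the left-hand side divided by $2\beta$. By stiffness, this is at least $hN_I$. □

Next we turn labelings into orders. Part 3 of Lemma 6 supplies the coarse structure of the order, and Part 4 refines it at a summable cost.

**Lemma 8.** *There is an absolute constant $c$ such that, for every $k\ge1$, some random arrangement $g$ of the sites satisfies*
$$\mathbb E\min\{\rho k,\Delta_g(e)\}=O(W)\quad\text{for every path edge }e,$$
$$\mathbb E\min\{k,(\Delta_g(e)-cW)^+\}=O(k/W)\quad\text{for every chord }e.$$

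*Proof.* We use levels $j=0,\dots,I+2$, with divisibility parameters $(\ell_j,\delta_j)$ from Lemma 6 and sizes $k_j$:

| Level $j$ | $\ell_j$ | $\delta_j$ | $k_j$ |
|---|---|---|---|
| $0$ | $O(W)$ | $1/W$ | $k$ |
| $1$ | $O(W)$ | $1/W$ | $k/\rho$ |
| $a+2$, for $0\le a\le I$ | $O(C^aW/T_a)$ | $\rho T_a/W$ | $k/(\rho2^aT_{a+1})$ |

Since $T_a\ge2^{a(a-1)/2}$, the series $\sum_at_aC^a/T_a$ converges. In particular, we can choose $c$ so that $2\ell_j\le cW$ for all $j$.

At level $j$, draw labelings at scale $S_j=\max\{1,k_j/\ell_j\}$, and give each site the value of $\chi^+$ at its midpoint. By (D4), the number of sites with any one label is at most
$$\ell_j(S_j+1)\le2\ell_jS_j\le2k_j+cW.$$
Let $g$ sort the sites lexicographically by their labels, starting at level 0, with ties broken along the path.

Suppose that the ends of $e$ first differ at level $j$, and that their labels there differ by $\gamma\ge1$. Then
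$$\Delta_g(e)\le4\gamma\ell_jS_j,\qquad\text{and, if }j\ge1,\quad\Delta_g(e)\le2k_{j-1}+cW.\tag{8}$$

Let $e$ be a path edge. If its ends never differ, then $\Delta_g(e)=1$. If they first differ at level $j\in\{0,1\}$, then (8), together with $k\le\ell_0S_0$ and $k\le\rho\ell_1S_1$, gives
$$\min\{\rho k,\Delta_g(e)\}\le4\ell_jS_j\min\{\rho,\gamma\}+cW.$$
By (D2), the first term contributes at most $4\ell_j$ in expectation. At level $j=a+2$, the ends differ with probability at most $\ell_j/k_j$, and $k_{j-1}/k_j\le2t_a$. The additive term $cW$ is paid only once. Hence the expectation is at most
$$1+cW+4\ell_0+4\ell_1+\sum_a4t_a\ell_{a+2}=O(W).$$

Let $e$ be a chord. By (D1) and (D3), its ends differ at level $j$ with probability at most $2\delta_j$. Levels 0 and 1 therefore contribute at most $4k/W$. Since $k_{a+1}\le2k/(\rho2^aT_a)$, level $a+2$ contributes at most
$$2\delta_{a+2}\cdot2k_{a+1}\le8\cdot2^{-a}k/W.$$
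If the ends never differ, then $\Delta_g(e)-cW\le2k_{I+2}\le2k/W$. The total is $O(k/W)$. □

**Theorem 9.** *For all $n\ge6$ and $\rho\ge1$ there is a planar acyclic graph on $n$ vertices, of maximum degree at most six, with the following property. For $q=1$ and every $p\ge n/3$, its edges can be given positive weights such that*
$$\frac{OPT_{DPLA}}{\tau_\rho}=\Omega\Big(1+\frac{\log n}{\log2\rho}\Big).$$
*The graph consists of one component with at most $n/3$ vertices, together with isolated vertices. The bound holds with or without the isolated vertices.*

*Proof.* Choose the largest $I$ for which $4\beta s\le n/3$. If there is none, then $\log n=O(\log2\rho)$, and a single edge is a suitable component. Otherwise, Part 1 of Lemma 6, applied to $I+1$, gives $2^I=\Omega(1+\log n/\log2\rho)$.

The component consists of the sites and the following sinks.

- For each path edge $\{u,v\}$, add a sink with edges of weight 1 from $u$ and from $v$.
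- For each chord and each ordering $(u,v)$ of its ends, add a sink $z_{uv}$ with an edge of weight 1 from $v$ and an edge of weight $\beta/p$ from $u$.

Call the edges of weight 1 *heavy* and the others *light*. The component has at most $4s$ vertices, is acyclic, and has maximum degree at most six. It is planar, since it arises from a planar multigraph by doubling the chords and subdividing every edge.

*Integral solutions.* Deleting isolated vertices from an arrangement does not increase its cost, so let $f$ arrange the component alone. Since $p\ge4s$, every heavy edge pays at least the distance between its ends. Thus the two edges that replace a path edge $e$ pay at least $\Delta_f(e)$.

Now take a chord $e=\{u,v\}$ with $f(u)>f(v)$. If $z_{uv}$ precedes $u$, its light edge pays $\beta$. Otherwise its heavy edge pays at least $\Delta_f(e)$. By Lemma 7,
$$OPT_{DPLA}\ge hs=2^IWs/4.$$

*A fractional solution.* For each $k$, draw $g$ from Lemma 8 and extend it to an arrangement $f$ as follows.

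- Place the sink of a path edge after the later of its two sites.
- Place $z_{uv}$ after $u$ if $0<g(u)-g(v)\le2cW$, and after $v$ otherwise.
- Place the isolated vertices last.

Here the sinks placed after a site, at most six of them, all precede the next site. Let $\mu_k$ be the distribution of $f$, and set
$$d_R(u,v)=\max_k\mathbb E_{\mu_k}D^f_{\rho k}(u,v),\qquad d_L(u,v)=\max_k\tfrac1k\,\mathbb E_{\mu_k}D^f_k(v,u).$$
These satisfy (3).

Heavy edges always point right, so $d_L=0$ on them. A heavy edge that comes from a path edge $e$ has length at most $13\Delta_g(e)$. One that comes from a chord has length at most $14cW+6$. By Lemma 8, $d_R=O(W)$ on every heavy edge.

A light edge that comes from a chord $e$ points left only if $\Delta_g(e)>2cW$. Its ends are then at distance at most $7\Delta_g(e)\le14(\Delta_g(e)-cW)$. By Lemma 8, it has $d_L=O(1/W)$. It also has $d_R\le4s$. Since $p\ge4\beta s$, its contribution to (1) is at most
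$$\frac\beta p\big(4s+p\cdot O(1/W)\big)\le1+O(\beta/W)=O(W).$$

There are at most $6s$ edges, so $\tau_\rho=O(Ws)$. The ratio is $\Omega(2^I)$. □

## 6 A Matching Upper Bound

We conclude by showing that Theorem 9 is tight for every $\rho$, on all graphs and for all penalties. The rounding takes the distributions $\mu_k$ as given. We do not claim that they can be computed efficiently.

**ROUND**$(\mu_1,\dots,\mu_n)$

1. Let $k_j=(2\rho)^j$ for $0\le j\le M$, where $M=\lfloor\log n/\log2\rho\rfloor$.
2. For each $j$, draw $f_j$ from $\mu_{k_j}$ and, independently, a uniform $\theta_j\in\{0,\dots,k_j-1\}$. Give each vertex $v$ the label $\lfloor(f_j(v)+\theta_j)/k_j\rfloor$ at level $j$.
3. Sort the vertices lexicographically by their labels, from level $M$ down to level 0.

**Theorem 10.** *Every DPLA instance satisfies $OPT_{DPLA}\le4\,(1+\log n/\log2\rho)\,\tau_\rho$.*

*Proof.* The labels at level 0 are distinct, so the ends of an edge $(u,v)$ first differ at some level. Fix a level $j$ and write $k=k_j$. At this level, the label of $v$ is smaller than that of $u$ with probability $\mathbb E D_k^{f_j}(v,u)/k\le d_L(u,v)$. Hence the edge points left with probability at most $(M+1)d_L(u,v)$.

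Similarly, the label of $v$ is larger with probability at most $d_R(u,v)/k$. Suppose that this happens and that the labels at all higher levels agree. The vertices between $u$ and $v$ in the output share those higher labels, so the edge has length at most $2\rho k$. For $j=M$ this holds because $n<2\rho k$.

These vertices also have level-$j$ labels between those of $u$ and $v$, so the length is at most $f_j(v)-f_j(u)+2k$. Together, the two bounds show that the length is at most $2D^{f_j}_{\rho k}(u,v)+2k$. Level $j$ therefore contributes at most $4d_R(u,v)$ to the expected rightward length. Summing over the levels and the edges bounds the expected cost by $4(M+1)\tau_\rho$. □
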